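\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\parhead}[1]{\textbf{#1}~}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\title{Identifiability of Sparse Deep Generative Models via Row Maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the identifiability theorem of \citet{moran2022} for sparse deep generative models. The difficult part of that result is to locate the anchor features, those which measure a single latent factor, from the linearized covariance of the data. The original proof passes this task to a theorem on linear factor models. We show that the anchors are the columns in which the off-diagonal row maxima occur. The proof is one application of H\"older's inequality. The same rule works on the exact covariance when the linearization error is below an explicit margin. A second proof, by Hadamard's inequality, asks only that the factor covariance be positive definite. Examples show that control of the linearization error cannot be omitted.
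\end{abstract}

\section{Introduction}

A deep generative model (DGM) explains many observed features by a few latent factors and a neural network. Its factors can be interpreted only if the data determine them, and usually the data do not. If we rotate the factors and let the network undo the rotation, nothing observable changes.

\citet{moran2022} rule out such rotations with sparsity. They assume that each factor has two \emph{anchor features}, whose means are the same function of that factor alone. Their result has two parts. When the anchors are known, the factors are determined up to coordinate-wise transformations. When the anchors are unknown, they can be found from a first-order approximation to the covariance of the data.

The first part is a comparison of means, so the work lies in the second. The original proof bounds the covariances that involve an anchor and then appeals to Theorem 1 of \citet{bing2020}. That theorem tests each feature by comparing its row of the covariance matrix with certain other rows.

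In this paper, we show that no comparison between rows is needed. Let each feature point to the features with which it covaries most strongly. Then the anchors are exactly the features that are pointed to. The reason is that each row of the matrix lists values of a linear function on an $\ell_1$ ball, with the anchors at vertices and all other features in the interior.

Our contributions are the following.
\begin{itemize}
\item We prove the anchor detection theorem in one paragraph, under the original assumptions and with no outside identifiability result (Theorem~\ref{thm:unknown}).
\item We extend it from the linearized covariance to the exact covariance, allowing a nonzero linearization error (Corollary~\ref{cor:exact}).
\item We give an independent proof, also one paragraph long, in which the factor variances need not dominate the factor covariances (Theorem~\ref{thm:det}).
\end{itemize}
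The original statements also admit some stronger readings, and these are false. Appendix~\ref{app:assumptions} matches our hypotheses to the original ones and gives the counterexamples.

\parhead{Related Work.} Anchor assumptions are standard in non-negative matrix factorization \citep{donoho2003} and topic modeling \citep{arora2013}. The work closest to ours is \citet{bing2020}, on linear factor models. Writing $M_j$ for the largest absolute off-diagonal entry in row $j$ of the covariance, they show that $j$ is an anchor if and only if $M_l=M_j$ for every column $l$ at which $M_j$ is attained. The use of row maxima and of an $\ell_1$ bound on the loadings is theirs, as is the fact that some anchor attains each row maximum. Our observation is that, under the assumptions of \citet{moran2022}, \emph{only} anchors attain it. One calculation then handles the rows of anchors and non-anchors together, and both directions of their test become unnecessary.

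Later proofs use other assumptions. \citet{bing2023} allow anchors with unequal loadings. They find the parallel rows of the correlation matrix, recover its noise-free part on those rows, and then select anchors by successively maximizing Schur complements. \citet{moran2026} carry the parallel-row argument over to nonlinear decoders, and also identify the noise variances and the sparsity pattern. They assume that no two non-anchors are proportional and that the covariance satisfies a non-degeneracy condition, so their theorem does not contain the one considered here. \citet{kim2026} need only one anchor per factor, and work from the graph of features that share a factor.

Finally, our second proof combines two old ideas. Off-diagonal minors avoid the unknown noise variances in factor analysis \citep{anderson1956,drton2007}, and volume maximization finds the pure pixels of a hyperspectral image \citep{winter1999,chan2011}. The selection step of \citet{bing2023} is a greedy form of volume maximization, and it too avoids a dominance condition on the factor covariance.

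\section{The Sparse Deep Generative Model}

There are $G$ features and $K$ factors. Independently for $i=1,\dots,N$, the sparse DGM draws
\begin{equation}\label{eq:model}
z_i\sim\mathcal N_K(0,C),\qquad
x_{ij}=\mu_j(z_i)+\sigma_j\varepsilon_{ij},\qquad
\mu_j(z)=\big(f_\theta(w_j\odot z)\big)_j .
\end{equation}
Here $f_\theta:\RR^K\to\RR^G$ is a neural network, the mask $w_j\in\RR^K$ selects the factors seen by feature $j$, and the $\varepsilon_{ij}$ are independent standard normal noise. The variances $C_{kk}$ and $\sigma_j^2$ are positive, and each $\mu_j(z_i)$ has finite variance. We will use the network only through the mean functions $\mu_j$.

\subsection{Covariance}

The samples are identically distributed, so the matrix
\[
\Sigma=\frac1N\sum_{i=1}^N\Cov(x_i)
\]
does not depend on $N$. For $j\ne l$ its entries are $\Sigma_{jl}=\Cov(\mu_j(z_i),\mu_l(z_i))$. \citet{moran2022} approximate these entries by expanding $\mu$ to first order at $\mathbb E[z_i]=0$, where it is taken to be differentiable. This gives the \emph{linearized covariance}
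\begin{equation}\label{eq:S}
S_{jl}=J_j^\top C J_l,\qquad J_j=\nabla\mu_j(0)\in\RR^K .
\end{equation}
Our rules use only off-diagonal entries, so the noise variances play no role.

For a $G\times G$ matrix $T$, we say that \emph{$j$ points to $l$ in $T$} if
\[
l\neq j\qquad\text{and}\qquad |T_{jl}|=\max_{m\ne j}|T_{jm}|>0 .
\]

\subsection{Synthetic example}\label{sec:example}

Take two factors and six features. The means are $\tanh z_1$, $\tanh z_2$ and $\tanh(z_1/2+z_2/4)$, each used twice in a row, so that features 1--4 are the anchors. For $t>0$,
\[
C=t^2\begin{pmatrix}64&8\\8&16\end{pmatrix}
\qquad\text{gives}\qquad
S=t^2\begin{pmatrix}
\cdot&\mathbf{64}&8&8&34&34\\
\mathbf{64}&\cdot&8&8&34&34\\
8&8&\cdot&\mathbf{16}&8&8\\
8&8&\mathbf{16}&\cdot&8&8\\
\mathbf{34}&\mathbf{34}&8&8&\cdot&19\\
\mathbf{34}&\mathbf{34}&8&8&19&\cdot
\end{pmatrix}.
\]
The row maxima, in bold, occupy exactly columns 1--4. Features 5 and 6 have the same mean, and they covary more strongly than the anchors 3 and 4 do. Still, no feature points to them.

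\section{Identifiability of Sparse DGMs}

The goal is to determine the factors up to relabeling and a separate transformation of each coordinate.

\parhead{Starting point.} We keep the three assumptions of \citet{moran2022} and their numbering. The first defines the anchors.

\begin{description}
\item[A1.] Each factor $k$ has a set $I_k$ of at least two features and a function $h_k$ such that $\mu_j(z)=h_k(z_k)$ for all $j\in I_k$. The members of $I=I_1\cup\dots\cup I_K$ are the \emph{anchors}.
\end{description}

\parhead{Roadmap.} Theorem~\ref{thm:known} recovers the factors from the sets $I_k$, and Theorem~\ref{thm:unknown} recovers these sets from the covariance. They correspond to Theorems 1 and 2 of \citet{moran2022}. The two results that follow them are extensions and are not needed for the original theorem.

\parhead{Known anchor features.} A \emph{solution} consists of model parameters and factor values $z_1,z_2,\dots$. As in the original proof, two solutions have \emph{equal likelihood} if their conditional densities $p(x\mid z)$ agree as functions of $x$.

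\begin{theorem}\label{thm:known}
Let two solutions of equal likelihood satisfy A1 with the same sets $I_k$. Denote their factors by $\widetilde z,\widehat z$ and their anchor maps by $\widetilde h_k,\widehat h_k$. In each of the following cases there are functions $g_k:\RR\to\RR$ such that
\[
\widetilde z_{ik}=g_k(\widehat z_{ik})\qquad\text{for all $i$ and $k$.}
\]
\begin{enumerate}
\item[(a)] The maps $\widetilde h_k$ are injective. Then $g_k=\widetilde h_k^{-1}\circ\widehat h_k$, which does not depend on the sample. If all anchor maps have nowhere-vanishing derivatives and $\widetilde z,\widehat z$ are infinite samples from their priors, then $g_k$ is almost surely a differentiable bijection.
\item[(b)] The anchor maps are arbitrary and $\widehat z$ is a sample from its prior. Then the $g_k$ exist almost surely.
\end{enumerate}
\end{theorem}

We prove this in Appendix~\ref{app:known} by equating means, which is in substance the original argument. The original statement does not assume injectivity, and we include (b) to cover it. Only (a) is informative, since the functions in (b) may depend on the sample. Without injectivity they cannot in general be chosen continuous (Example 1 in Appendix~\ref{app:assumptions}).

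\parhead{Unknown anchor features.} The second assumption says that anchors respond to the factors more strongly than other features do. The third says that each factor covaries most with itself.

\begin{description}
\item[A2.] If $j\in I_k$, then $J_{jk}\ne0$ and $\|J_l\|_1\le|J_{jk}|$ for every feature $l$. The inequality is strict if $l$ is not an anchor.
\item[A3.] $C_{kk}>|C_{km}|$ whenever $m\ne k$.
\end{description}

\citet{moran2022} write A2 in terms of network weights, and Appendix~\ref{app:assumptions} gives the translation.

\begin{theorem}\label{thm:unknown}
Assume the model \eqref{eq:model} with A1--A3. In the linearized covariance $S$,
\begin{enumerate}
\item[(i)] features point only to anchors, and
\item[(ii)] each anchor points to exactly the other anchors of its own factor.
\end{enumerate}
Thus the anchors are the features that are pointed to, and the off-diagonal entries of $S$ determine $K$ and the sets $I_1,\dots,I_K$ up to order. In particular, $\frac1N\sum_i\Cov(x_i)$ determines them whenever the linearization error vanishes as $N\to\infty$.
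\end{theorem}

Appendix~\ref{app:unknown} contains the proof.

\parhead{Proof idea.} Row $j$ of $S$ evaluates one linear function at the gradients $J_l$. These lie in an $\ell_1$ ball, and a nonzero linear function has no extremum in the interior, where the non-anchors are. Leaving out the diagonal entry loses no vertex, because every factor has a second anchor.

\parhead{Connection to the exact covariance.} The linearization error need only be small compared with the slack in A2 and A3. Choose $\gamma\in(0,1]$ such that
\[
\|J_l\|_1\le(1-\gamma)|J_{jk}|\quad(j\in I_k,\ l\notin I),
\qquad
|C_{km}|\le(1-\gamma)C_{kk}\quad(m\ne k),
\]
and put $M_j=\max_{l\ne j}|S_{jl}|$.

\begin{corollary}\label{cor:exact}
Assume A1--A3 and
\begin{equation}\label{eq:reg}
|\Sigma_{jl}-S_{jl}|\le\gamma M_j/3\qquad\text{for all }j\ne l .
\end{equation}
Then (i) and (ii) hold in the exact covariance $\Sigma$.
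\end{corollary}

The proof is in Appendix~\ref{app:exact}. Applying the rule requires no knowledge of $\gamma$ or $K$. Hence any two models that satisfy these hypotheses and give the same distribution of the data have the same anchor sets. After their factors are relabeled, Theorem~\ref{thm:known} applies to them.

Condition \eqref{eq:reg} admits nonlinear decoders. Suppose that $\mu$ is Lipschitz and that every $CJ_j$ is nonzero, as in Section~\ref{sec:example}, and replace $C$ by $t^2C$. By dominated convergence, $(\mu_j(tz)-\mu_j(0))/t\to J_j^\top z$ in $L^2(\mathcal N_K(0,C))$ as $t\to0$. The left side of \eqref{eq:reg} is therefore $o(t^2)$, while the right side is a positive multiple of $t^2$. So \eqref{eq:reg} holds for all small $t$.

\parhead{General factor covariance.} If $C$ is nonsingular, A3 can be dropped. An \emph{off-diagonal minor} of $S$ is a determinant $\det S_{PQ}$ whose row set $P$ and column set $Q$ are disjoint.

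\begin{theorem}\label{thm:det}
Assume A1 and A2, and let $C$ be positive definite. Then $K$ is the largest order of a nonzero off-diagonal minor of $S$. Among the off-diagonal minors of order $K$, the value $|\det S_{PQ}|$ is largest exactly when $P$ and $Q$ each consist of one anchor per factor. These maximizers determine $I_1,\dots,I_K$ up to order.
\end{theorem}

The proof, in Appendix~\ref{app:det}, does not use Theorem~\ref{thm:unknown}.

\section{Discussion}

Anchor detection in the sparse DGM follows from the fact that a linear function on an $\ell_1$ ball peaks at a vertex. This gives a rule that reads each row of the covariance once and tolerates a nonzero linearization error.

The results have some limitations. First, the rule relies on the strict inequality in A2, which \citet{bing2020} do not assume. Theorem~\ref{thm:det} covers their setting as well, but it searches over subsets and is not an efficient algorithm. Second, like the original theorem, our detection results concern decoders whose covariance is close to that of their linearization. Strongly nonlinear decoders need other assumptions, such as those of \citet{moran2026}. Finally, all statements are at the population level, and they give no guarantee for a fitted variational autoencoder.

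\begin{thebibliography}{99}

\bibitem[Anderson and Rubin(1956)]{anderson1956}
T.~W. Anderson and H.~Rubin.
Statistical inference in factor analysis.
\emph{Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability}, vol.~5, 1956.

\bibitem[Arora et~al.(2013)]{arora2013}
S.~Arora, R.~Ge, Y.~Halpern, D.~Mimno, A.~Moitra, D.~Sontag, Y.~Wu, and M.~Zhu.
A practical algorithm for topic modeling with provable guarantees.
\emph{International Conference on Machine Learning}, 2013.

\bibitem[Bing et~al.(2020)]{bing2020}
X.~Bing, F.~Bunea, Y.~Ning, and M.~Wegkamp.
Adaptive estimation in structured factor models with applications to overlapping clustering.
\emph{Annals of Statistics}, 48(4), 2020. arXiv:1704.06977.

\bibitem[Bing et~al.(2023)]{bing2023}
X.~Bing, F.~Bunea, and M.~Wegkamp.
Detecting approximate replicate components of a high-dimensional random vector with latent structure.
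\emph{Bernoulli}, 29(2), 2023. arXiv:2010.02288.

\bibitem[Chan et~al.(2011)]{chan2011}
T.-H. Chan, W.-K. Ma, A.~Ambikapathi, and C.-Y. Chi.
A simplex volume maximization framework for hyperspectral endmember extraction.
\emph{IEEE Transactions on Geoscience and Remote Sensing}, 49(11), 2011.

\bibitem[Donoho and Stodden(2003)]{donoho2003}
D.~Donoho and V.~Stodden.
When does non-negative matrix factorization give a correct decomposition into parts?
\emph{Advances in Neural Information Processing Systems}, 2003.

\bibitem[Drton et~al.(2007)]{drton2007}
M.~Drton, B.~Sturmfels, and S.~Sullivant.
Algebraic factor analysis: tetrads, pentads and beyond.
\emph{Probability Theory and Related Fields}, 138, 2007.

\bibitem[Kim and Zhou(2026)]{kim2026}
D.~S. Kim and Q.~Zhou.
Identification of nonlinear and dependent latent factor structure through clique search.
arXiv:2609.32926, 2026.

\bibitem[Moran and Krishnan(2026)]{moran2026}
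G.~E. Moran and A.~Krishnan.
Nonlinear multi-study sparse factor analysis.
arXiv:2601.18128, 2026.

\bibitem[Moran et~al.(2022)]{moran2022}
G.~E. Moran, D.~Sridhar, Y.~Wang, and D.~M. Blei.
Identifiable deep generative models via sparse decoding.
\emph{Transactions on Machine Learning Research}, 2022. arXiv:2110.10804.

\bibitem[Winter(1999)]{winter1999}
M.~E. Winter.
N-FINDR: an algorithm for fast autonomous spectral end-member determination in hyperspectral data.
\emph{Proceedings of SPIE}, 3753, 1999.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:known}}\label{app:known}

(a) Equal densities have equal means. For a feature in $I_k$ this says that $\widetilde h_k(\widetilde z_{ik})=\widehat h_k(\widehat z_{ik})$. Apply a left inverse of $\widetilde h_k$.

If the derivatives never vanish, both maps are strictly monotone with differentiable inverses. Let $U$ be the intersection of their ranges. Then $g_k$ is a differentiable bijection from the interval $\widehat h_k^{-1}(U)$ onto the interval $\widetilde h_k^{-1}(U)$. Each interval contains an infinite Gaussian sample, so almost surely each is $\RR$.

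(b) The values $\widehat z_{1k},\widehat z_{2k},\dots$ are almost surely distinct. Set $g_k(\widehat z_{ik})=\widetilde z_{ik}$ and extend $g_k$ arbitrarily. \qed

\subsection{Proof of Theorem~\ref{thm:unknown}}\label{app:unknown}

Let $a=\max_l\|J_l\|_1$ and let $e_k$ be the $k$th coordinate vector. By A1 and A2, $a>0$ and
\begin{equation}\label{eq:ball}
J_l=\pm a\,e_k\quad(l\in I_k),\qquad\quad \|J_l\|_1<a\quad(l\notin I).
\end{equation}
Fix any feature $j$ and put $v=CJ_j$, so that $S_{jl}=v^\top J_l$. If $v=0$, then $j$ points nowhere. Otherwise,
\begin{equation}\label{eq:holder}
|S_{jl}|=a|v_k|\quad(l\in I_k),\qquad\quad
|S_{jl}|\le\|J_l\|_1\|v\|_\infty<a\|v\|_\infty\quad(l\notin I).
\end{equation}
Every $I_k$ contains a feature other than $j$. Hence $j$ points to exactly the anchors $l\ne j$ of those factors $k$ that maximize $|v_k|$, which proves (i). If $j\in I_k$, then $v=\pm a\,Ce_k\neq0$, and by A3 the only maximizer is $k$. This proves (ii). \qed

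\subsection{Proof of Corollary~\ref{cor:exact}}\label{app:exact}

Fix $j$. If $M_j=0$, then by \eqref{eq:reg} $j$ points nowhere in $\Sigma$. Otherwise, some off-diagonal entry in row $j$ of $\Sigma$ has absolute value at least $(1-\gamma/3)M_j>0$. If $|S_{jl}|\le(1-\gamma)M_j$, then $|\Sigma_{jl}|\le(1-2\gamma/3)M_j$, so $j$ does not point to $l$ in $\Sigma$.

By \eqref{eq:holder}, $M_j=a\|v\|_\infty$ and every non-anchor $l$ is excluded in this way. This proves (i). If $j\in I_k$, then $M_j=a^2C_{kk}>0$. Each $l\in I_m$ with $m\neq k$ is then also excluded, because $|S_{jl}|=a^2|C_{km}|\le(1-\gamma)M_j$. The remaining entries, with $l\in I_k\setminus\{j\}$, all equal $\Var h_k(z_{ik})$, so all of them attain the maximum. This proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:det}}\label{app:det}

By \eqref{eq:S}, $S$ has rank at most $K$, so its minors of larger order vanish. For a set $P$ of $K$ features, let $J_P$ be the square matrix with rows $J_l^\top$, $l\in P$. Hadamard's inequality bounds the absolute value of a determinant by the product of the Euclidean lengths of its rows. With \eqref{eq:ball}, which restates A1 and A2, we have
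\[
\det S_{PQ}=\det J_P\,\det C\,\det J_Q,
\qquad
|\det J_P|\le\prod_{l\in P}\|J_l\|_2\le a^K .
\]
The last inequality is strict if $P$ contains a non-anchor, and $\det J_P=0$ if $P$ contains two anchors of one factor. Otherwise $P$ has one anchor per factor, and $|\det J_P|=a^K$. By A1, each such $P$ is disjoint from some other such set $Q$. So the maximum is $a^{2K}\det C>0$, and it is attained exactly as claimed. The anchors are the features that occur in a maximizing $P$. Two anchors belong to different factors exactly when some maximizing $P$ contains both. \qed

For non-anchors this proof needs only $\|J_l\|_2<a$. That holds for every vector with $\|J_l\|_1\le a$ other than the vectors $\pm a\,e_k$. The proof therefore also gives Theorem 1(b) of \citet{bing2020} for every positive definite $C$, without their condition (iii), which is A3.

\subsection{Discussion of identifiability assumptions}\label{app:assumptions}

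\parhead{Comparison with the original hypotheses.} A1 and A3 are unchanged. \citet{moran2022} use the chain rule to write $\partial\mu_l/\partial z_k=w_{lk}B_{ilk}$, and for $j\in I_k$ they assume
\begin{equation}\label{eq:origA2}
|w_{jk}|\sum_{i=1}^N B_{ijk}^2\ \ge\ \sum_{i=1}^N\sum_{m=1}^K|w_{lm}|\,|B_{ijk}|\,|B_{ilm}|,
\end{equation}
with equality for $l\in I_k$ and strict inequality otherwise. Their proof evaluates the derivatives at $\mathbb E[z_i]=0$, so $B_{ilk}$ does not depend on $i$ and $w_{lk}B_{ilk}=J_{lk}$. Strictness for any one $l$ forces $J_{jk}\ne0$.\footnote{If there is no $l\notin I_k$, then $K=1$ and every feature is an anchor. Should the slope vanish in this case, all off-diagonal entries of $S$ are zero. This happens in no other case, so the anchors are again determined.} Dividing \eqref{eq:origA2} by $N|B_{ijk}|$ then gives our A2. Our version asks for less, because it allows equality between anchors of different factors. Strictness there could not hold in both directions.

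Their regularity condition says that the average of the Taylor remainders of $\mu$ is $o_P(1)$ for $z_i$ near $\mathbb E[z_i]$. Its only use is to replace $\Sigma$ by $S$ off the diagonal, and their proof concludes that this approximate covariance determines the anchors. Theorem~\ref{thm:unknown} proves that conclusion, and Corollary~\ref{cor:exact} needs less than the replacement assumes. Examples 2 and 3 show that a condition on average remainders is not enough by itself. In both, $\mu$ is odd and exactly linear near $0$. The remainders therefore vanish near $0$, and their average over the whole sample also tends to $0$.

\parhead{Example 1: non-injective anchors.} Take two independent standard normal factors and four features, two anchors for each factor, with $h_1$ even. Put
\[
\widetilde z_i=(\widehat z_{i1}\operatorname{sign}\widehat z_{i2},\ \widehat z_{i2}).
\]
Then $\widetilde z_i$ is also standard normal and gives the same means as $\widehat z_i$. An infinite sample is almost surely dense in $\RR^2$. A continuous $g_1$ in Theorem~\ref{thm:known} would thus have to satisfy both $g_1(1)=1$ and $g_1(1)=-1$.

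\parhead{Example 2: derivatives at the sampled factors.} One might read \eqref{eq:origA2} with $B_{ilk}$ evaluated at $z_i$ rather than at $0$. The theorem is then false. Let $z$ be standard normal in $\RR^2$, and let $y=(z_1+z_2,\,z_1-z_2)/\sqrt2$. Let $h(t)=\max\{-\delta,\min\{t,\delta\}\}$, which is a ReLU network. Take eight features with means
\[
h(z_1),\quad h(z_2),\quad h(y_1),\quad h(y_2),
\]
each used twice, and take masks with entries in $\{0,1\}$. We may regard either $z$ or $y$ as the factors. The two models give the same distribution of the data, and their anchor sets are disjoint. The change of variables is orthogonal, so their linearized covariances also agree, at $0$ and at every sampled point.

Both models satisfy A1 and A3. By symmetry it suffices to check \eqref{eq:origA2} in the first. Equality holds for $l\in I_k$. For $l\notin I_k$, divide by $N$ and let $N\to\infty$. The left side tends to $\mathbb P(|z_k|<\delta)$, which has order $\delta$. The limit of the right side is at most $\sqrt2\,\mathbb P(|z_k|<\delta,\ |u|<\delta)$, where $u$ is the argument of $h$ in feature $l$. This is $O(\delta^2)$, since $(z_k,u)$ has a bounded density. For small $\delta$, the inequality is therefore strict for all large $N$, almost surely.

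\parhead{Example 3: uncontrolled linearization error.} Keep $z$ and $h$ as above, and put $q(t)=t-h(t)$. Take five features with means $z_1,z_1,z_2,z_2$ and
\[
\mu_5(z)=c\,\big(q(z_1+z_2)+q(z_1-z_2)\big).
\]
Since $J_5=0$, A1--A3 hold and feature 5 is not an anchor. By symmetry, $\mu_5(z)$ is uncorrelated with $z_2$, and its covariance with $z_1$ is $c\,\mathbb E[u\,q(u)]$ for $u=z_1+z_2$. This expectation is positive, so we can choose $c$ to make the covariance $1$. Then $\Var\mu_5(z)\ge1$ by the Cauchy--Schwarz inequality.

Now replace $\mu_5(z)$ by $z_1$ and increase $\sigma_5^2$ by $\Var\mu_5(z)-1$. The new model satisfies A1--A3 and has the same $\Sigma$, but feature 5 is an anchor. So A1--A3 alone do not determine the anchors from the exact covariance, and a further condition such as \eqref{eq:reg} is needed.

\end{document}
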